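# The Additive Cost of Pricing in Spatial Crowdsourcing: Tight Bounds for Homogeneous Grids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Global Dynamic Pricing (GDP) problem, a platform posts one unit price in each of $G$ grids and then matches the accepting requesters to workers. We ask how much revenue an efficient algorithm must lose against the optimal prices. We consider homogeneous grids, in which all tasks have the same length and the same eligible workers. Demand is known and has a monotone hazard rate and bounded elasticity. Suppose each grid holds between $m_0$ and $m$ tasks, with $m$ above an absolute constant. For arbitrary task–worker graphs, unless NP = RP, the smallest loss achievable in polynomial time is $\Theta(\min\{\sqrt m,\ m/m_0\})$ times the largest fare per grid. Thus grids of comparable size can be priced with a constant loss each, however large they are, while a square-root loss is unavoidable when sizes differ widely. For workers with equal circular ranges in the plane, the lower bound holds up to a factor $G^{\epsilon}$ whenever $m\ge G^\epsilon$.

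## 1 INTRODUCTION

A taxi-calling platform must announce its prices before it learns who will accept them. Tong et al. [1] modelled this as the GDP problem, showed that it is NP-hard, and proposed the pricing strategy MAPS. They state for MAPS a revenue of at least $(1-1/e)\,OPT-O(d_{\max}\sqrt{m\log m})$, where $m$ is the largest number of tasks in a grid and $d_{\max}$ is the longest trip. For groups of interchangeable requesters, Hikima et al. [2] later obtained the factor $1-1/e$ with no additive term.

When grids are busy, it is more useful to remove the factor and keep the additive term. For interchangeable requesters, a standard argument does so at a cost of $O(\sqrt m)$ fares per grid. We determine how far this term can be reduced. The answer depends on three effects.

**Random Demand.** The number of acceptances in a grid fluctuates by about $\sqrt m$. This separates the true revenue from deterministic relaxations. It gives no lower bound against the optimal prices, which face the same fluctuations.

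**Changing Priorities.** A scarce worker goes to the highest fare. Changing a price can therefore reorder the grids, and the expected revenue is not concave.

**Uneven Grids.** Shared workers pass the fluctuations of a large grid on to smaller grids, for which they are no longer small.

**Example 1.** One grid has $m$ tasks of length 1, $m/2$ workers, and valuations uniform on $[1,5]$. The objective of MAPS is maximized at the price 3, where expected demand equals supply. By the central limit theorem, the price $3-2x/\sqrt m$ earns
$$\tfrac32m+\tfrac12\sqrt m\,\big(x-3\,\mathbb E(Z+x)^+\big)+o(\sqrt m),$$
where $Z$ is standard normal. The bracket has derivative $-1/2$ at $x=0$, so the price 3 loses $\Omega(\sqrt m)$. For one grid this is easy to correct. The difficulty is to correct it in many grids that share workers.

**Contributions and Roadmap.** We assume homogeneous grids and known demand with a monotone hazard rate and bounded elasticity (Sec. 2). Let $\Gamma=\min\{\sqrt m,m/m_0\}$.

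- For arbitrary task–worker graphs and every sufficiently large $m$, it is NP-hard to lose only a small constant times $\Gamma$ fares per grid. For equal circular ranges and $m\ge G^\epsilon$, the same holds for $\Gamma/G^{\epsilon}$ fares (Sec. 3).
- A randomized polynomial-time algorithm loses $O(m/m_0)$ fares per grid. An exact version of MAPS loses $O(\sqrt m)$, so the two together match the lower bound (Sec. 4).

In particular, suppose all grids have $\Theta(m)$ tasks and the optimum earns $\Omega(m)$ fares per grid. For arbitrary graphs, the best polynomial-time approximation ratio is then $1-\Theta(1/m)$ unless NP = RP, whereas deterministic relaxations give $1-\Theta(1/\sqrt m)$. Sec. 5 discusses earlier work and Sec. 6 concludes.

## 2 PROBLEM STATEMENT

This section fixes the model and states the main result. Proofs are in the appendices.

### 2.1 Preliminaries

We consider one time period and count only grids that contain tasks.

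**Definition 1 (Market [1]).** Grid $g\in\{1,\dots,G\}$ contains $m_g$ tasks and receives one unit price $p_g\in[p_{\min},p_{\max}]$. Each of its tasks $r$ accepts independently with probability $S^g(p_g)$ and has *fare* $d_rp_g$, where $d_r$ is its length. A bipartite *range graph* says which workers can serve which tasks. The revenue $Rev(p)$ is the expected maximum total fare of a matching between accepted tasks and workers. We write $OPT=\max_p Rev(p)$.

In [1], the range graph comes from circles around the workers. MAPS and the hardness proof there treat it as an abstract graph. We give lower bounds for both versions.

**Definition 2 (Homogeneous Grids).** A market is *homogeneous* if all tasks of a grid $g$ have the same length $d_g$ and the same neighbours in the range graph.

**Definition 3 (Bounded Elasticity).** A market is *$K$-elastic* if the following hold in every grid.

1. Valuations have a continuous density on an interval in $[0,\infty)$ that extends beyond $p_{\max}$, and $S^g(p)$ is the probability that a valuation exceeds $p$.
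2. The hazard rate $h_g=-(S^g)'/S^g$ is nondecreasing.
3. $p_{\max}h_g(p_{\max})\le K$.

Condition 2 is the monotone hazard rate (MHR) assumption of [1]. Condition 3 bounds the price elasticity of demand. Together they give $S^g(p_{\max})\ge e^{-K}$.

### 2.2 Problem Definition

**Definition 4 (Additive GDP Problem).** Given a market with known demand, find prices $p$ whose *loss* $OPT-Rev(p)$ is small.

Our algorithms evaluate $S^g$, its inverse, $h_g$ and the Myerson reserve price at unit cost. Our hard instances use only uniform distributions with rational endpoints.

| Notation | Description |
|---|---|
| $m_0,\ m$ | Bounds with $1\le m_0\le m_g\le m$ |
| $\Gamma$ | $\min\{\sqrt m,\ m/m_0\}$ |
| $\bar w$ | The largest fare, $d_{\max}p_{\max}$ |
| $O_K(\cdot)$ | A bound whose constant depends only on $K$ |

In the lower bounds, $m_0$ and $m$ are any polynomially bounded, polynomial-time computable functions of $G$. Constants are allowed.

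**Theorem 1.** *There are absolute constants $c>0$ and $m_1$ with the following property. Fix $K\ge3$ and consider homogeneous $K$-elastic markets with arbitrary range graphs.*

*(i) A randomized polynomial-time algorithm has expected loss $O_K(\bar wG\Gamma)$.*

*(ii) If $m\ge m_1$, no randomized polynomial-time algorithm has expected loss at most $c\,\bar wG\Gamma$ on all such markets, unless NP = RP.*

Part (i) follows from Theorems 7 and 11. Part (ii) is Theorem 4.

## 3 HARD MARKETS

### 3.1 Basic Idea

We encode an ordering problem. Let $H=(V,E)$ be a graph with edge weights $\omega_e\in\{1,3\}$, total weight at most 6 at each vertex, and vertex biases $\kappa_v\in\{0,1/3\}$. For a linear order $\pi$ of $V$, define
$$\delta_v(\pi)=\sum_{uv\in E,\ u\text{ after }v}\omega_{uv}-\sum_{uv\in E,\ u\text{ before }v}\omega_{uv},\qquad \Psi(\pi)=\sum_{v}\big(\delta_v(\pi)+\kappa_v\big)^2 .$$
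Let $\Psi^*=\max_\pi\Psi(\pi)$.

Each vertex becomes a large grid with high fares and a small grid with low fares, served by a common pool of workers. Shortages fall on the small grid. Each edge becomes a group of shared workers, who go first to the endpoint whose small grid pays more.

Up to a constant and lower-order terms, revenue depends only on the total expected demand at each vertex. The price of the large grid can hold that total fixed while the price of the small grid moves. What then remains is a quadratic function of the small-grid prices, whose maximum for the order $\pi$ is proportional to $\Psi(\pi)$.

### 3.2 Construction Details

Let $\beta$ be the reciprocal of a large integer, and let $m\ge\beta^{-6}$. Let $n$ be the least integer of the same parity as $m$ with $n\ge\max\{m_0,\beta^{-3}\sqrt m\}$. Then $n\le m$. Put
$$b=2\Big\lfloor\frac{\beta\sqrt m}2\Big\rfloor,\qquad B_v=b\sum_{e\ni v}\omega_e,$$
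$$y=\mathbb E\Big(\mathrm{Bin}(m+n,\tfrac12)-\tfrac{m+n}2\Big)^+,\qquad \xi_v=\frac{2y-B_v/4+b\kappa_v/4}{n}.$$
Since $y\le\sqrt m$, we have $\xi_v=O(\beta^3)$. The price range is $[2-\beta^2,\,2+\beta^2]$. Each vertex $v$ has

- a *small grid* of $n$ tasks of length 1, with valuations uniform on $[1,3]$;
- a *large grid* of $m$ tasks of length 2, with valuations uniform on $[\frac{1+\xi_v}2,\frac{7+\xi_v}2]$;
- $c_v=(m+n-B_v)/2$ *local workers*, who can serve exactly these two grids.

Each edge $uv$ has $\omega_{uv}b$ *shared workers*, who can serve exactly the four grids at $u$ and $v$. The market is homogeneous and 3-elastic, has $\bar w\le5$, and can be built in polynomial time.

### 3.3 Construction Analysis

The first lemma shows that good prices reveal a good order.

**Lemma 2.** *There are absolute constants $\beta_0>0$ and $C$ such that the following holds for $\beta\le\beta_0$. For any prices $p$, let $\pi$ sort $V$ by nonincreasing small-grid price. Then*
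$$\Psi^*-\Psi(\pi)\le C\Big(\beta|V|+\frac{OPT-Rev(p)}{\beta^5\,\Gamma}\Big).$$

The second shows that a good order is hard to find.

**Lemma 3.** *Let $H_0$ be a 3-regular graph with independence number $\alpha$. Form $H$ by replacing each edge with a path of odd length at least 3, with all weights 1, and joining each original vertex to a new leaf by an edge of weight 3. Give the leaves bias $1/3$ and all other vertices bias 0. From any order $\pi$ one can compute in polynomial time an independent set $I$ of $H_0$ with $8(\alpha-|I|)\le\Psi^*-\Psi(\pi)$.*

We call a loss *hard to achieve* if guaranteeing it in polynomial time implies P = NP, and guaranteeing it in expectation in randomized polynomial time implies NP = RP.

**Theorem 4.** *There are absolute constants $c>0$ and $m_1$ such that, for $m\ge m_1$, the loss $c\,\bar wG\Gamma$ is hard to achieve on homogeneous 3-elastic markets with arbitrary range graphs.*

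**Theorem 5.** *Fix $\epsilon>0$ and suppose $m\ge G^\epsilon$. The loss $\bar wG^{1-\epsilon}\Gamma$ is hard to achieve on homogeneous 3-elastic markets in the plane, with unit square grids and circular ranges of radius 60.*

Without homogeneity, the loss per grid cannot be sublinear in $m$.

**Corollary 6.** *Let $m$ be a multiple of $m_1$. On 3-elastic markets with arbitrary range graphs, exactly $m$ tasks per grid and equal lengths within each grid, the loss $(c/m_1)\,\bar wGm$ is hard to achieve.*

**Remarks.** The constant $c$ is very small, and we have not optimized it. The price range has small constant width in Theorem 4 and inverse polynomial width in Theorem 5. These bounds concern guarantees with multiplicative factor 1, so they do not conflict with $(1-1/e)$-approximations.

## 4 MARGINAL PRICING

Throughout this section the market is homogeneous and $K$-elastic.

### 4.1 Basic Idea

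We work with acceptance ratios $q_g=S^g(p_g)$. Let $p_g^0$ be the Myerson reserve price of grid $g$, clipped to $[p_{\min},p_{\max}]$. Lower prices are never needed (Fact 2 in Appendix A), so we take
$$q_g\in Q_g=[S^g(p_{\max}),\,S^g(p^0_g)]\subseteq[e^{-K},1].$$
If $Q_g$ is a single point, the price of $g$ stays at $p_{\max}$, and we omit that coordinate from all derivatives and updates. Otherwise let $P_g(q_g)$ be the fare, and call $M_g(q_g)=-q_gP_g'(q_g)=d_g/h_g(p_g)$ the *markup*. Since $1/p_g\le h_g(p_g)\le K/p_{\max}$,
$$M_g\text{ is nondecreasing},\qquad d_gp_{\max}/K\le M_g\le\bar w. \tag{1}$$

For fixed fares $w$, let $U_w(A)$ be the maximum weight of a matching of the task set $A$. Let $\Phi_w(q)=\mathbb E\,U_w(A)$, where $A$ is the random set of accepted tasks. Then $Rev(q)=\Phi_{P(q)}(q)$. We move in the direction
$$T_g(q)=\partial_g\Phi_w(q)\big|_{w=P(q)}-m_gM_g(q_g).$$
In words, a grid lowers its price when one more accepted task is worth more than its markup. This direction is not the gradient of $Rev$, because it charges a price cut on unserved tasks too. The difference matters: our analysis needs to control unserved tasks only at the optimum, and not at the points the algorithm visits.

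### 4.2 Algorithm Details

**Algorithm 1: Marginal Pricing**

1. Choose any $q\in\prod_gQ_g$, and fix one task $r_g$ in each grid.
2. Repeat $m^2$ times:
   - Record $q$, set $w=P(q)$, and sample an accepted set $A$ from $q$.
   - For each $g$, compute $\hat T_g=m_g\big(U_w(A\cup\{r_g\})-U_w(A\setminus\{r_g\})-M_g(q_g)\big)$.
   - For each $g$, replace $q_g$ by the point of $Q_g$ nearest to $q_g+\hat T_g/(m^2\bar w)$.
3. Return the prices of a uniformly random recorded vector.

All samples are simulated, so no requester is contacted.

### 4.3 Algorithm Analysis

#### 4.3.1 Analysis of Marginal Pricing

**Theorem 7.** *Algorithm 1 has expected loss $O_K\big(\bar w\sum_gm_g/m_0\big)$.*

The proof has three steps. First, revenue at fixed fares is nearly concave.

**Lemma 8.** *For fares $w\ge0$ and $q,q'\in[e^{-K},1]^G$,*
$$\Phi_w(q')\le\Phi_w(q)+\nabla\Phi_w(q)\cdot(q'-q)+4e^K\sum_gw_g\sqrt{m_g}\,|q'_g-q_g| .$$

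Second, we bound the unserved tasks at an optimum $q^*\in\prod_gQ_g$. Match greedily in a fixed order of nonincreasing fare. Let $\mu_g=m_gq_g^*$, and let $s_g$ be the expected number of served tasks in $g$. Call $g$ *capped* if its price is $p_{\max}$. Otherwise call it *starved* if $s_g<\mu_g/2$, and *ordinary* if not.

**Lemma 9.**
$$\sum_{g\ \rm starved}s_g+\sum_{g\ \rm ordinary}\frac{(\mu_g-s_g)^2}{m_g}=O_K\Big(\sum_g \frac{m_g}{m_0}\Big).$$

Third, $T$ points towards one fixed vector from every point of large loss.

**Lemma 10.** *There is $q^\circ\in\prod_g Q_g$ such that, for every $q\in\prod_gQ_g$,*
$$OPT-Rev(q)\le T(q)\cdot(q^\circ-q)+O_K\Big(\bar w\sum_g \frac{m_g}{m_0}\Big).$$

**Complexity Analysis.** Algorithm 1 computes $O(m^2G)$ maximum-weight matchings.

#### 4.3.2 Analysis of MAPS

On a homogeneous market, MAPS values a supply of $k$ workers in grid $g$ at
$$L^g(k)=\max_p\ d_g\,p\,\min\{m_gS^g(p),k\}.$$
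It repeatedly adds the feasible unit of supply with the largest gain. By *exact MAPS* we mean this procedure with the true $S^g$, maximizing over the whole price range. The next bound uses standard arguments and is included to complete Theorem 1.

**Theorem 11.** *Exact MAPS has loss at most $\bar wG(1+\sqrt m/2)$.*

**Summary.** When $m_0\le\sqrt m$, exact MAPS already has the best possible order of worst-case loss. When $m_0/\sqrt m\to\infty$, Example 1 and Theorem 7 show that it does not.

## 5 RELATED WORK

### 5.1 Pricing in Spatial Crowdsourcing

The NP-hardness proof of Tong et al. [1] concerns exact optimization, and it places tasks with different lengths and valuations in one grid. The closest later work is by Hikima et al. [2]. Their groups with binomial demand correspond to our homogeneous grids. They also allow edge weights, and obtain $1-1/e$ from a convex flow relaxation. Feng et al. [3] obtain $1-1/e$ for a related welfare objective. These guarantees compare with deterministic relaxations, which can exceed $OPT$ by order $\sqrt m$ per grid, as in Example 1. We know of no earlier bound for GDP below that order, and of no hardness bound that grows with $m$.

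### 5.2 Price Mechanism Design

The square-root loss of prices computed from expected demand goes back to Gallego and van Ryzin [4]. For $k$ identical units, Chakraborty et al. [5] obtain the ratio $1-1/\sqrt{2\pi k}$ and an approximation scheme. Example 1 is a price-setting newsvendor problem [6]. Wang and Wang [7] obtain constant loss against the optimal policy in a different setting, where a single product is repriced over time.

Several of our tools are borrowed. Lemma 8 adapts a calculation of Dughmi et al. [8], who used parallel classes to prove concavity of expected matroid rank under Poisson rounding. The iteration in Algorithm 1 is Zinkevich's projected gradient method [9]. Lemma 3 is in the spirit of Barahona's reduction for planar spin systems in a field [10], and a related orientation problem was shown to be hard in [11]. The main new steps are Lemmas 2, 9 and 10.

## 6 CONCLUSION

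For homogeneous grids with known MHR demand of bounded elasticity and arbitrary range graphs, efficient pricing costs $\Theta(\min\{\sqrt m,m/m_0\})$ fares per grid for large $m$, unless NP = RP. The square-root term therefore reflects uneven grid sizes and disappears when sizes are comparable. We leave open the factor $G^\epsilon$ for circular ranges, and whether Theorem 7 holds with a polynomial dependence on $K$.

## REFERENCES

[1] Y. Tong, L. Wang, Z. Zhou, L. Chen, B. Du, J. Ye. Dynamic pricing in spatial crowdsourcing: A matching-based approach. SIGMOD, 2018.

[2] Y. Hikima, Y. Akagi, H. Kim. Joint pricing and matching for resource allocation platforms via min-cost flow problem. arXiv:2404.19241.

[3] Y. Feng, R. Niazadeh, A. Saberi. Two-stage stochastic matching and pricing with applications to ride hailing. arXiv:2210.11648.

[4] G. Gallego, G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. Management Science, 1994.

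[5] T. Chakraborty, E. Even-Dar, S. Guha, Y. Mansour, S. Muthukrishnan. Approximation schemes for sequential posted pricing in multi-unit auctions. arXiv:1008.1616.

[6] N. Petruzzi, M. Dada. Pricing and the newsvendor problem: A review with extensions. Operations Research, 1999.

[7] Y. Wang, H. Wang. Constant regret resolving heuristics for price-based revenue management. Operations Research, 2022.

[8] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. STOC, 2011.

[9] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[10] F. Barahona. On the computational complexity of Ising spin glass models. J. Phys. A, 1982.

[11] J. Cardinal, S. Fiorini, G. Joret. Minimum entropy orientations. Operations Research Letters, 2008.

[12] M. Chlebík, J. Chlebíková. Complexity of approximating bounded variants of optimization problems. Theoretical Computer Science, 2006.

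[13] B. Mohar. Face covers and the genus problem for apex graphs. J. Combin. Theory B, 2001.

[14] L. Valiant. Universality considerations in VLSI circuits. IEEE Trans. Computers, 1981.

[15] A. Federgruen, H. Groenevelt. The greedy procedure for resource allocation problems: Necessary and sufficient conditions for optimality. Operations Research, 1986.

## A BASIC FACTS

The matchable sets of tasks form a matroid, whose rank function we denote by $\rho$. The *greedy rule* scans the accepted tasks in a fixed order. It *loses* a task if the earlier accepted tasks span it, and serves it otherwise. In order of nonincreasing fare, it finds a maximum-weight matching.

**Fact 1.** *(a) For a fixed order, adding an accepted task keeps all lost tasks lost and creates at most one new lost task. (b) Adding $k$ tasks with identical neighbours to a fixed set raises its rank by $\min\{k,\theta\}$, for some $\theta$ independent of $k$.*

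*Proof.* (a) Spans only grow, and the number of lost tasks is $|A|-\rho(A)$. (b) The successive increments lie in $\{0,1\}$, and they do not increase, by submodularity and symmetry. ∎

**Fact 2.** *In a $K$-elastic market, raising a price $p_g<p_g^0$ to $p_g^0$ does not decrease $Rev$.*

*Proof.* Take the old matching and keep each accepted task of $g$ independently with probability $S^g(p_g^0)/S^g(p_g)$. The kept tasks have the new acceptance distribution. The revenue from $g$ is multiplied by $p_g^0S^g(p_g^0)/(p_gS^g(p_g))$, which is at least 1 because $pS^g(p)$ increases up to the reserve price. ∎

**Fact 3.** *For $m\ge1$ and $0<x<1$, we have $\max_k\Pr[\mathrm{Bin}(m-1,x)=k]\le(mx(1-x))^{-1/2}$.*

*Proof.* The case $m=1$ is trivial. On $[-\pi,\pi]$, the characteristic function has modulus at most $\exp(-2(m-1)x(1-x)\tau^2/\pi^2)$. Fourier inversion gives the bound $\sqrt{\pi/(8(m-1)x(1-x))}$, which suffices for $m\ge2$. ∎

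## B PROOFS FOR HARD MARKETS

### B.1 Proof of Lemma 2

All implied constants are absolute. We use $b=\Theta(\beta\sqrt m)$, $m^{-1/2}\le\beta^3$ and $b^2/n=\Omega(\beta^5\Gamma)$.

**Step 1: a formula for revenue.** Write the acceptance ratios of the large and small grids at $v$ as $\frac12+a_v/m$ and $\frac12+z_v/n$, and let $t_v=a_v+z_v$. The fares are then $4+\xi_v-6a_v/m$ and $p_v=2-2z_v/n$. Every admissible price vector lies in the box
$$\mathcal D=\{(a,z):\ |a_v|\le\beta^2m,\ \ |z_v|\le\beta^2n/2\ \text{ for all }v\}.$$

Let $X_v$ be the number of accepted tasks at $v$ minus $c_v$. These variables are independent. In $\mathcal D$, the variable $X_v$ has mean $t_v+B_v/2$ and standard deviation $\sigma_v=\Theta(\sqrt m)$.

Give each $v$ a set of $X_v^+$ *overflow tasks*. Match them to the shared workers by the greedy rule, scanning vertices in an order $\pi$. Let $\ell_v$ be the number lost at $v$. The total $\Lambda=\sum_v\ell_v$ does not depend on $\pi$. By Fact 1(b),
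$$\Lambda=\Lambda_{-v}+(X_v-\theta_v)^+, \tag{2}$$
where $\Lambda_{-v}$ and the integer $\theta_v\in[0,B_v]$ depend only on $(X_u)_{u\ne v}$. Define on $\mathcal D$
$$J_\pi(a,z)=\sum_v\Big[\frac{m(4+\xi_v)}2+n+t_v+\xi_va_v-\frac{6a_v^2}m-\frac{2z_v^2}n-p_v\,\mathbb E\ell_v\Big].$$
Without its last term, the bracket is the expected total fare of all accepted tasks at $v$.

A matching that uses $j$ shared workers at $v$ leaves at least $(X_v-j)^+$ tasks there unserved, each with fare at least $p_v$. By optimality of the greedy rule,
$$Rev\le J_\pi\quad\text{if $\pi$ sorts the $p_v$ in nonincreasing order.} \tag{3}$$
Conversely, for any $\pi$ there is a matching that leaves exactly $\ell_v$ tasks unserved at each $v$, dropping small-grid tasks first. If $D_v$ tasks accept in the large grid, at most $(D_v-c_v)^+$ of them are dropped. Hence, for admissible prices,
$$Rev\ge J_\pi-5\sum_v\mathbb E(D_v-c_v)^+\quad\text{for every }\pi. \tag{4}$$

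**Step 2: local estimates.** Suppose $|t_u|\le4b$ for all $u$. Call $u$ *idle* if $X_u\le0$ and *swamped* if $X_u\ge6b$. By the Berry–Esseen theorem, each event has probability $\frac12+O(\beta)$.

A swamped vertex can employ all its shared workers. So the rank of the overflow tasks of any vertex set is the number of workers adjacent to its swamped vertices, plus the size of a maximum matching between its other vertices and the other workers.

With probability $1-O(\beta)$, each of $v$ and its at most six neighbours is idle or swamped. In that case the rank formula gives the following.

- $\theta_v$ is the number of shared workers on edges from $v$ to idle neighbours.
- $X_v^+-\ell_v$ is zero if $v$ is idle. Otherwise it is the number of shared workers on edges to neighbours that are idle or come after $v$.

Both quantities always lie in $[0,6b]$. Taking expectations,
$$\mathbb E\theta_v=\frac{B_v}2+O(\beta b),\qquad \mathbb E(X_v^+-\ell_v)=\frac{3B_v}8+\frac{b\,\delta_v(\pi)}8+O(\beta b). \tag{5}$$

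**Step 3: centring total demand.** We claim that from any point of $\mathcal D$, by changing only $a$ and without decreasing $J_\pi$, we can reach $t_v=O(\beta b)$ for all $v$.

Let $X_v'$ be $X_v$ with one large-grid task omitted. By (2) and Fact 1(a), acceptance of that task creates a new lost task exactly when $X_v'\ge\theta_v$. That loss costs $p_u=2+O(\beta^2)$ for some $u$. With $\mathcal N$ the normal distribution function, Berry–Esseen gives
$$\frac{\partial J_\pi}{\partial a_v}=1-2\Pr[X_v'\ge\theta_v]+O(\beta^2)=1-2\,\mathbb E\,\mathcal N\Big(\frac{t_v+B_v/2-\theta_v}{\sigma_v}\Big)+O(\beta^2).$$
Here $|B_v/2-\theta_v|\le3b$ and $b/\sigma_v=\Theta(\beta)$. So for small $\beta$, the derivative has the sign opposite to $t_v$ whenever $|t_v|\ge4b$. We move the coordinates one at a time until all $|t_v|\le4b$. Each $a_v$ moves towards $-z_v$, so we stay in $\mathcal D$.

Now (5) applies. Using $\mathcal N(x)=\frac12+\mathcal N'(0)x+O(x^2)$, the derivative equals $-2\mathcal N'(0)\,t_v/\sigma_v+O(\beta^2)$. Its sign is opposite to $t_v$ unless $t_v=O(\beta b)$. A second pass over the coordinates proves the claim.

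**Step 4: moving demand between the two grids.** Fix $t$ with all $t_v=O(\beta b)$, and set $a=t-z$. Let $Y_v$ be $X_v$ with one task of each grid omitted. For any integer $j$,
$$\frac{d}{dz_v}\,\mathbb E(X_v-j)^+=\Big(\frac{a_v}m-\frac{z_v}n\Big)\Pr[Y_v=j-1].$$
By Fact 3, moving this coordinate from 0 to $z_v$ changes $\mathbb E(X_v-j)^+$ by
$$O\Big(\frac{|z_v|\,(|z_v|+|t_v|)}{n\sqrt m}\Big). \tag{6}$$

We use (6) twice. First, apply it to (2) one vertex at a time. This shows that $\mathbb E\Lambda$ differs from its value at $(t,0)$ by $O(\beta/n)\sum_v(z_v^2+b^2)$.

Second, the bound (6) is $O(\beta b)$ in $\mathcal D$. Passing from $(t,0)$ to $(0,0)$ changes $\mathbb EX_v^+$ by at most $|t_v|$, by a monotone coupling. At $(0,0)$, the variable $X_v$ is the centred binomial that defines $y$, shifted by $B_v/2$. Each unit of this shift adds $\frac12+O(\beta)$ to the expected positive part. So $\mathbb EX_v^+=y+B_v/4+O(\beta b)$, and (5) gives
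$$\mathbb E\ell_v=y-B_v/8-b\,\delta_v(\pi)/8+O(\beta b).$$

Substitute both estimates into $J_\pi$, using $\sum_v p_v\ell_v=2\Lambda-\frac2n\sum_v z_v\ell_v$. The choice of $\xi_v$ cancels the terms in $y$ and $B_v$. With $\gamma=2+6n/m\in[2,8]$, we obtain
$$J_\pi(t-z,z)=J(t,0)+\frac1n\sum_v\Big[-\gamma z_v^2-\frac b4\big(\delta_v(\pi)+\kappa_v\big)z_v+O\big(\beta(z_v^2+b^2)\big)\Big]. \tag{7}$$
The value $J(t,0)$ does not depend on the order, because all $p_v$ equal 2 there.

**Step 5: comparison.** Start from the given prices and their order $\pi$, and let $t$ be the vector produced by Step 3. Using (3) and maximizing (7) over $z$,
$$Rev(p)\le J(t,0)+\frac{b^2}{64\gamma n}\big(\Psi(\pi)+O(\beta|V|)\big).$$

Now take an optimal order $\pi^*$. With the same $t$, set $z_v=-b(\delta_v(\pi^*)+\kappa_v)/(8\gamma)$ and $a=t-z$. All unit prices are $2+O(\beta^3)$, so they are admissible. Also $c_v-\mathbb ED_v\ge n/4$, so
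$$\mathbb E(D_v-c_v)^+\le\frac{\mathbb E(D_v-\mathbb ED_v)^4}{(n/4)^3}=O\Big(\frac{m^2}{n^3}\Big)=O\Big(\frac{\beta^4b^2}n\Big).$$
By (4) and (7),
$$OPT\ge J(t,0)+\frac{b^2}{64\gamma n}\big(\Psi^*-O(\beta|V|)\big).$$
Subtracting and using $b^2/n=\Omega(\beta^5\Gamma)$ proves the lemma. ∎

### B.2 Proof of Lemma 3

Orient each edge from its earlier end to its later end. Then $\delta_v$ is outgoing weight minus incoming weight, which defines $\Psi$ for every orientation.

Suppose a weight-1 edge at an original vertex $v$ disagrees with the weight-3 edge, so that one enters $v$ and the other leaves it. Reversing the light edge raises $|\delta_v|$ by 2 and gains at least 4. Its other end is a subdivision vertex, whose term is 0 or 4. Thus, without decreasing $\Psi$, we can make every original vertex a source or a sink. Let $U$ be the set of these sources, and let $e(U)$ count the edges of $H_0$ inside $U$.

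Given $U$, the contributions to $\Psi$ are as follows.

- Each original vertex contributes 36.
- A subdivision vertex contributes 4 if it is a source or a sink, and 0 otherwise. Since the paths have odd length, all subdivision vertices of a path can contribute 4 when exactly one end is in $U$. Otherwise the best possible is all but one. There are $3|U|-2e(U)$ paths of the first kind.
- A leaf contributes $(8/3)^2$ if its neighbour is in $U$, and $(10/3)^2=(8/3)^2+4$ otherwise.

So, for a constant $\Psi_0$, the best value for a given $U$ is
$$\Psi_0+4\big(3|U|-2e(U)\big)-4|U|=\Psi_0+8\big(|U|-e(U)\big).$$
These orientations are acyclic, since every cycle of $H$ contains an original vertex. They therefore come from orders, and $\Psi^*\ge\Psi_0+8\alpha$.

Given $\pi$, compute $U$ and delete one end of each edge inside it. The result is an independent set $I$ with $\Psi(\pi)\le\Psi_0+8|I|$. ∎

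### B.3 Proof of Theorem 4

Maximum independent set is APX-hard on 3-regular graphs [12], and $\alpha\ge N/4$ for such a graph on $N$ vertices. So for some $\zeta>0$ it is NP-hard to find an independent set of size at least $\alpha-\zeta N$.

Apply Lemma 3 with paths of length 3. Then $|V|=5N$ and $G=10N$. Fix $\beta\le\beta_0$ with $5C\beta\le4\zeta$, and let $m_1=\beta^{-6}$. By Lemmas 2 and 3, prices with loss at most $2c\,\bar wG\Gamma$ give
$$8(\alpha-|I|)\le4\zeta N+100\,Cc\,\beta^{-5}N\le8\zeta N$$
when $c$ is small enough. By Markov's inequality, an algorithm with expected loss at most $c\,\bar wG\Gamma$ finds such prices with probability at least $1/2$. ∎

### B.4 Proof of Theorem 5

Maximum independent set is NP-hard on planar 3-regular graphs [13]. Such a graph on $N$ vertices can be drawn in polynomial time in $\mathbb Z^2$, in area $O(N^2)$, with internally disjoint lattice paths as edges [14].

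Scale the drawing by 4 and also allow the steps $\pm(1,1)$. In each path, replace one step between $(4i+1,4j)$ and $(4i+2,4j)$ by the two steps through $(4i+2,4j+1)$, or make the symmetric change to a vertical step. The new points are distinct and lie off the drawing, and every path now has odd length. Place each leaf in the unused axis direction at its vertex. This realizes the graph $H$ of Lemma 3 with $|V|=O(N^2)$.

Map the lattice linearly onto the equilateral triangular lattice of side 100. Place the tasks of $v$ at the centres of two unit cells within distance 3 of $v$. Place local workers within distance 1 of their vertex, and shared workers within distance 1 of the midpoint of their edge. A midpoint is at distance 50 from the ends of its edge and at least $50\sqrt3$ from all other lattice points. So ranges of radius 60 give exactly the graph of Sec. 3.2.

Take $\beta=N^{-4}$ and $N^{\lceil30/\epsilon\rceil}$ distant copies of this market. Then $m\ge G^\epsilon\ge N^{30}\ge\beta^{-6}$. Losses add over the copies. If the total is at most $2\bar wG^{1-\epsilon}\Gamma$, some copy has loss $O(|V|G^{-\epsilon}\Gamma)$. For that copy, Lemma 2 gives
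$$\Psi^*-\Psi(\pi)=O(N^{-2}+N^{-8}),$$
which is below 8 for large $N$. Applying Lemma 3 to every copy therefore finds a maximum independent set. Markov's inequality again covers randomized algorithms. ∎

### B.5 Proof of Corollary 6

Take a market from Theorem 4 in which every grid has exactly $m_1$ tasks, so that $\Gamma=1$. Make $m/m_1$ copies with separate workers, and merge corresponding grids. This multiplies the revenue and the loss of every price vector by $m/m_1$. ∎

## C PROOFS FOR MARGINAL PRICING

### C.1 Proof of Lemma 8

By the greedy rule, $U_w(A)=\int_0^\infty\rho(\{r\in A:w_r>\lambda\})\,d\lambda$. Grid $g$ takes part only for $\lambda<w_g$. So it suffices to treat unit fares on a subset of the grids.

Let $\Delta=q'-q$ and $x=q+\tau\Delta$ for $\tau\in[0,1]$. Each task inherits the coordinates of its grid. Let $f(\tau)=\mathbb E\rho(A)$, with $A$ sampled from $x$. By multilinearity,
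$$f''(\tau)=\mathbb E\sum_{i\ne j\in A}\frac{\Delta_i\Delta_j}{x_ix_j}\big[\rho(A)-\rho(A-i)-\rho(A-j)+\rho(A-i-j)\big].$$
The bracket is $-1$ if deleting both tasks lowers the rank while deleting either one does not. It is 0 otherwise. In the first case $i$ and $j$ are *in series*, that is, parallel in the dual of the matroid restricted to $A$. The tasks that are in series with some other task therefore split into equivalence classes. A class contributes
$$\sum_i(\Delta_i/x_i)^2-\Big(\sum_i\Delta_i/x_i\Big)^2\le\sum_i(\Delta_i/x_i)^2.$$
Hence
$$f''(\tau)\le\sum_i(\Delta_i/x_i)^2\,\Pr[\,i\in A\text{ and $i$ is in series with another task}\,].$$

Fix a task $i$ in grid $g$, and condition on all other grids. Let $\theta$ be as in Fact 1(b), and let $k$ be the number of accepted tasks in $g$. Suppose $i$ is in series with some $j$. Deleting $i$ preserves the rank, so $k\ge\theta+1$. If $k\ge\theta+2$, no two tasks of $g$ are in series, so $j\notin g$. But then, by symmetry, another accepted task of $g$ is in series with $j$, and hence with $i$. This is a contradiction, so $k=\theta+1$.

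By Fact 3, the probability above is at most $x_g(m_gx_g(1-x_g))^{-1/2}$. Thus
$$f''(\tau)\le e^K\sum_g\frac{\sqrt{m_g}\,\Delta_g^2}{\sqrt{x_g(1-x_g)}},$$
where terms with $\Delta_g=0$ are omitted. Now use $f(1)-f(0)-f'(0)=\int_0^1(1-\tau)f''(\tau)\,d\tau$ and $\int_0^1(x(1-x))^{-1/2}dx<4$. ∎

### C.2 Proof of Lemma 9

Let $\ell_g$ be the number of tasks lost in $g$ at $q^*$, so $\mathbb E\ell_g=\mu_g-s_g$. By Fact 1(a), changing one acceptance changes the vector $(\ell_g)_g$ by zero or by a signed unit vector. The Efron–Stein inequality, summed over the coordinates, gives
$$\sum_g\operatorname{Var}\ell_g\le\frac14\sum_gm_g. \tag{8}$$

Let $w^*=P(q^*)$. Keep the greedy order fixed and vary $q$. The resulting revenue is at most $Rev(q)$, with equality at $q^*$, so it is also maximized at $q^*$. If $g$ is not capped, then $q_g$ can be decreased, and the derivative in $q_g$ must be nonnegative. This says
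$$\partial_g\Phi_{w^*}(q^*)\ge M_g(q_g^*)\,s_g/q_g^* .$$

Let $r$ be the last task of $g$ in the order. The left side equals $m_g\,\mathbb E[U_{w^*}(A\cup\{r\})-U_{w^*}(A\setminus\{r\})]$. If some task of $g$ is lost from $A$, then by homogeneity $r$ is lost from $A\cup\{r\}$, and the difference is zero. Otherwise the difference is at most $d_gp_{\max}$. Using (1), we get
$$\Pr[\ell_g=0]\ge\frac{s_g}{K\mu_g}.$$
Since $\operatorname{Var}\ell_g\ge\Pr[\ell_g=0]\,(\mathbb E\ell_g)^2$, it follows that
$$(\mu_g-s_g)^2\,s_g/\mu_g\le K\operatorname{Var}\ell_g .$$
For an ordinary grid, this gives $(\mu_g-s_g)^2\le2K\operatorname{Var}\ell_g$. For a starved grid, it gives $s_g\le4K\operatorname{Var}\ell_g/\mu_g$, where $\mu_g\ge e^{-K}m_0$. Summing and applying (8) finishes the proof. ∎

### C.3 Proof of Lemma 10

Obtain $q^\circ$ from $q^*$ by raising the price of each starved grid to $p_{\max}$. Fix $q$, and write $w=P(q)$, $M_g=M_g(q_g)$ and $\Delta=q^\circ-q$.

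The non-starved grids have the same demand under $q^*$ and $q^\circ$. So the part of the optimal matching that serves them remains available, and $\sum_{g\text{ not starved}}w_gs_g\le\Phi_w(q^\circ)$. Therefore
$$OPT\le\Phi_w(q^\circ)+\sum_{g\text{ not starved}}(w_g^*-w_g)s_g+\bar w\sum_{g\text{ starved}}s_g .$$
Apply Lemma 8, using $\Phi_w(q)=Rev(q)$, $\partial_g\Phi_w(q)=T_g(q)+m_gM_g$ and $w_g\le KM_g$. This gives
$$OPT-Rev(q)\le T(q)\cdot\Delta+\bar w\sum_{g\text{ starved}}s_g+\sum_g\Big(E_g+4Ke^KM_g\sqrt{m_g}\,|\Delta_g|\Big), \tag{9}$$
where $E_g=m_gM_g\Delta_g$ for starved grids and $E_g=m_gM_g\Delta_g+(w_g^*-w_g)s_g$ for the others. Grids whose price is fixed contribute nothing.

For a starved grid, $-1\le\Delta_g\le0$, so $E_g\le-M_gm_g\Delta_g^2/2$.

For any other grid, let $u=\ln(q_g^*/q_g)$. Since the markup is nondecreasing, for either sign of $u$ we have
$$w_g^*-w_g=-\int_{q_g}^{q_g^*}\frac{M_g(x)}x\,dx\le-M_gu .$$
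Taylor's theorem gives $q_g^*u-\Delta_g\ge\Delta_g^2/2$. Hence
$$E_g\le M_g\big(-m_g\Delta_g^2/2+u\,(\mu_g-s_g)\big).$$
For a capped grid $u\le0$. For an ordinary grid $u\le e^K|\Delta_g|$.

Put $\lambda_g=\mu_g-s_g$ for ordinary grids and $\lambda_g=0$ for the rest. In every case, the term for $g$ in the last sum of (9) is at most
$$M_g\Big(-\frac{m_g\Delta_g^2}2+e^K\big(\lambda_g+4K\sqrt{m_g}\big)|\Delta_g|\Big)\le\bar w\,e^{2K}\Big(\frac{\lambda_g^2}{m_g}+16K^2\Big).$$
Lemma 9 and $G\le\sum_gm_g/m_0$ complete the proof. ∎

### C.4 Proof of Theorem 7

Let $q^1,\dots,q^{m^2}$ be the recorded vectors, and let $\eta=1/(m^2\bar w)$. Given $q^i$, the vector $\hat T^i$ has mean $T(q^i)$. Each of its coordinates is at most $m\bar w$ in absolute value. Projection onto a box does not increase distances, so
$$\|q^{i+1}-q^\circ\|^2\le\|q^i-q^\circ\|^2-2\eta\,\hat T^i\cdot(q^\circ-q^i)+\eta^2Gm^2\bar w^2 .$$
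Sum over $i$, use $\|q^1-q^\circ\|^2\le G$, and take expectations. This gives
$$\frac1{m^2}\sum_i\mathbb E\big[T(q^i)\cdot(q^\circ-q^i)\big]\le\bar wG .$$
Averaging Lemma 10 over the recorded vectors proves the theorem. ∎

### C.5 Proof of Theorem 11

Let $R_g(x)=d_gp_{\max}x$ for $x\le S^g(p_{\max})$, and $R_g(x)=xP_g(x)$ on $Q_g$. On $Q_g$, the derivative $P_g-M_g$ is nonnegative, nonincreasing and at most $d_gp_{\max}$. So $R_g$ is concave and nondecreasing. Prices below $p_g^0$ are dominated in the definition of $L^g$, and therefore
$$L^g(k)=m_gR_g\big(\min\{k/m_g,\ S^g(p_g^0)\}\big).$$
Thus $L^g$ is concave and nondecreasing.

The feasible supply vectors are the integer points of a polymatroid. On such a set, greedy allocation maximizes any sum of nondecreasing concave functions of the coordinates [15]. So the vector $(k_g)$ chosen by exact MAPS maximizes $\sum_gL^g(k_g)$.

The vector $(s_g)$ is an average of feasible vectors, so $(\lfloor s_g\rfloor)$ is feasible by Hall's theorem. Since $s_g\le\mu_g$,
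$$OPT\le\sum_gL^g(s_g)\le\sum_gL^g(\lfloor s_g\rfloor)+\bar wG\le\sum_gL^g(k_g)+\bar wG .$$

Let $D_g$ be the number of acceptances in $g$ at the prices of exact MAPS. The platform can serve $\min\{D_g,k_g\}$ tasks in all grids simultaneously. Since $\mathbb E|D_g-\mathbb ED_g|\le\sqrt m/2$, its revenue is at least $\sum_gL^g(k_g)-\bar wG\sqrt m/2$. ∎
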